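# Prescribed Privacy Sets under Stationary Gaussian Output Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated Gaussian noise on the outputs of an observable linear system can leave an eavesdropper with any prescribed confusion ellipsoid for the initial state. We ask which ellipsoids remain available when the noise must be stationary, and answer exactly for two classes of systems with $n$ states and $p$ outputs. If every eigenvalue has geometric multiplicity less than $p$, an ellipsoid is available if and only if an explicit integer attached to it is at most $p$. Stability is not needed, and every even horizon of at least $7n+6$ samples works. For Schur stable systems, including those with one output, a sign condition is added and the horizon may depend on the ellipsoid. For stable systems we also characterize the ellipsoids available against an eavesdropper who listens forever, and find the least noise power by a semidefinite program of order $n$.

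## 1. Introduction

Buildings, meters and industrial plants stream their measurements to outside parties, who may use them to reconstruct a private state. Noise is a common defence. In a deployed device it is most conveniently produced by a fixed filter running in steady state, which needs no schedule of gains and no clock aligned with the start of the record. Such noise is stationary, and it is natural to ask how much design freedom this removes.

*Related studies.* Gaussian mechanisms for dynamical systems have been designed for differential privacy by Le Ny and Pappas (2014) and Kawano and Cao (2020), for Fisher information by Farokhi and Sandberg (2019), and for other information measures by Hayati et al. (2021) and Liu et al. (2025). Our starting point is Hosseinalizadeh and Monshizadeh (2023), who prescribe the adversary's entire error covariance. They show that unrestricted correlated noise achieves every target, whereas white noise yields a shape fixed by the observability gramian. Stationary noise lies between these extremes, and we know of no description of what it achieves.

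The closest mathematical work concerns state covariances. Georgiou (2002, 2007) characterizes the covariances that stationary inputs produce in a linear filter and decomposes them into spectral lines. Zare et al. (2017) show that, when the input matrix is free, the number of inputs needed is read from the inertia of a Lyapunov expression. Those covariances are linear in the input spectrum. In our problem the output matrix is fixed and the noise covariance enters through its inverse. We also use three classical ideas: the low displacement rank of Toeplitz inverses (Kailath and Sayed, 1995), the parity obstruction to interpolation by units (Youla et al., 1974), and para-orthogonal polynomials (Jones et al., 1989).

*Contribution.* We give two conditions on the target that are necessary for every observable system. Our main result is their sufficiency when all geometric multiplicities are less than $p$, and when the system is Schur stable. The first class contains every observable system with distinct eigenvalues and at least two outputs. In that class the answer depends on the number of sensors but not on their placement, and a horizon linear in $n$ serves all attainable targets. Outside the two classes the conditions can fail to be sufficient, and we do not give a characterization there.

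*Notation.* The numbers of positive and negative eigenvalues of a symmetric matrix are $n_+$ and $n_-$. A superscript $*$ denotes conjugate transpose, and $\operatorname{Re}$ acts entrywise. Eigenvectors may be complex. The set of points of the unit circle that are not eigenvalues of $A$ is $\mathbb T_A$, and $\chi(z)=\det(zI-A)$.

Section 2 states the problem and Section 3 solves it for the two classes. Section 4 treats unlimited horizons and noise power, Section 5 gives examples, and Section 6 concludes.

## 2. Problem formulation

Consider the real system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The inputs and the perturbed outputs $y(k)+\eta(k)$ are released for $0\le k<K$. The stacked noise is Gaussian with zero mean and covariance $\Sigma\succ0$. The adversary knows the system and $\Sigma$. After subtracting the response to the input, it observes $\mathcal O_Kx_0$ plus noise, where $\mathcal O_K$ stacks $C,CA,\dots,CA^{K-1}$.

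**Standing Assumption.** The pair $(C,A)$ is observable, and horizons are long enough that $\mathcal O_K$ has rank $n$. The rows of $C$ may be dependent.

The best unbiased estimate of $x_0$ has covariance $(\mathcal O_K^\top\Sigma^{-1}\mathcal O_K)^{-1}$. This matrix determines the adversary's confidence ellipsoid, or *confusion set*.

Stationary noise has a block Toeplitz covariance: its $p\times p$ blocks satisfy $\Sigma_{i+1,j+1}=\Sigma_{ij}$. Conversely, every positive definite block Toeplitz matrix is the covariance of consecutive samples of a stable Gaussian autoregression (Whittle, 1963).

**Problem 1.** Given $\Sigma_v\succ0$, decide whether some block Toeplitz $\Sigma\succ0$ satisfies
$$(\mathcal O_K^\top\Sigma^{-1}\mathcal O_K)^{-1}=\Sigma_v. \tag{1}$$
If so, we call $\Sigma_v$ *attainable at horizon $K$*.

To state the answer, put
$$J=\Sigma_v^{-1},\qquad \Delta=J-A^\top JA,\qquad \mathcal H_\lambda=\ker\Delta\cap\ker(A-\lambda I)\subseteq\mathbb C^n,$$
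and define
$$\kappa(\Sigma_v)=\max\{n_+(\Delta),n_-(\Delta)\}+\max_\lambda\dim\mathcal H_\lambda. \tag{2}$$
If $Av=\lambda v$, then
$$v^*\Delta v=(1-|\lambda|^2)\,v^*Jv. \tag{3}$$
Hence the last term of (2) vanishes unless $A$ has an eigenvalue on the unit circle.

With $\bar A=\Sigma_v^{-1/2}A\Sigma_v^{1/2}$, the matrices $\Delta$ and $\Sigma_v-A\Sigma_vA^\top$ are congruent to $I-\bar A^\top\bar A$ and $I-\bar A\bar A^\top$. They therefore have the same inertia. The numbers $n_\pm(\Delta)$ count the principal directions in which one step of the dynamics shrinks or stretches the prescribed ellipsoid.

Let $\Lambda$ be the set of eigenvalues of $A$ in $(-1,1)$ with geometric multiplicity $p$. By observability, each $\lambda\in\Lambda$ has a unique $V_\lambda\in\mathbb R^{n\times p}$ with $AV_\lambda=\lambda V_\lambda$ and $CV_\lambda=I$. The two conditions on the target are:

- **(C1)** $\kappa(\Sigma_v)\le p$.
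- **(C2)** $\det(V_\lambda^\top JV_\mu)>0$ for all $\lambda,\mu\in\Lambda$.

The two classes of systems are:

- **(a)** Every eigenvalue of $A$ has geometric multiplicity less than $p$.
- **(b)** $A$ is Schur stable.

In class (a), $\Lambda$ is empty and (C2) is vacuous.

## 3. Stationary Gaussian mechanism

Four lemmas prepare the solution. Lemma 1 extracts a fictitious output matrix $F$ from the target, and Lemma 2 expands $J$ in the frequency response of $(F,A)$. Lemmas 3 and 4 supply a filter that turns $C$ into $F$ and has all its zeros on the unit circle. The noise covariance will be built from the sinusoids that this filter annihilates.

We consider factorizations
$$\Delta=F_+^\top F_+-F_-^\top F_-,\qquad F_\pm\in\mathbb R^{p\times n}, \tag{4}$$
and write $F=F_++F_-$. Note that $Fx=0$ implies $x^*\Delta x=0$.

**Lemma 1.**

(i) Condition (C1) holds if and only if there is a factorization (4) in which no eigenvector of $A$ is annihilated by both $F_+$ and $F_-$.

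(ii) If (4) holds and $\lambda,\mu\in\Lambda$, then $\det(V_\lambda^\top JV_\mu)$ is nonzero and has the sign of $\det(FV_\lambda)\det(FV_\mu)$.

(iii) In class (a) or (b), (C1) implies that (4) can be chosen with $(F,A)$ observable.

*Proof. Statement (i):* Suppose that such a factorization exists. Let $\mathcal P\subseteq\mathbb C^n$ be the positive spectral subspace of $\Delta$. If $x\in\mathcal P$, $v\in\mathcal H_\lambda$ and $F_+(x+v)=0$, then
$$x^*\Delta x=-\|F_-(x+v)\|^2.$$
This forces $x=0$ and $F_\pm v=0$, so $v=0$. Thus $F_+$ is injective on $\mathcal P\oplus\mathcal H_\lambda$, and $n_++\dim\mathcal H_\lambda\le p$. The same argument applies to $n_-$.

Conversely, the spectral decomposition of $\Delta$, padded with zero rows, gives two factors with $\max n_\pm$ rows and common kernel $\ker\Delta$. Append to both the same generic real block of $p-\max n_\pm$ rows. By (C1), this block is injective on every $\mathcal H_\lambda$.

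*Statement (ii):* Put $P_\lambda=F_+V_\lambda$. Since $V_\lambda^\top\Delta V_\lambda\succ0$, the matrix $P_\lambda$ is invertible and $F_-V_\lambda=S_\lambda P_\lambda$ with $\|S_\lambda\|<1$. Hence
$$(1-\lambda\mu)V_\lambda^\top JV_\mu=P_\lambda^\top(I-S_\lambda^\top S_\mu)P_\mu,\qquad FV_\lambda=(I+S_\lambda)P_\lambda.$$
The claim follows because $\det(I+S)>0$ for real $S$ with $\|S\|<1$.

*Statement (iii):* Take the factorization from (i). By (3), an eigenvector in $\ker F$ has its eigenvalue on the unit circle. This settles class (b).

In class (a), we replace $F_-$ by $QF_-$ for a suitable $Q\in SO(p)$. Let $\mathcal E$ be an eigenspace, of dimension $g<p$, for an eigenvalue on the circle. For nonzero $v\in\mathcal E$ we have $\|F_+v\|=\|F_-v\|\neq0$, and we must avoid $QF_-v=-F_+v$. This equation prescribes $Q$ on the span of the real and imaginary parts of $F_-v$.

If that span has dimension two, the solutions $Q$ have codimension at least $2p-3$, while the lines $\mathbb Cv$ form a family of real dimension at most $2g-2<2p-3$. If it has dimension one, the codimension is at least $p-1$, while such lines form a family of dimension at most $g-1<p-1$. The unsuitable $Q$ thus form a semialgebraic set of positive codimension, and a generic $Q$ works for all eigenspaces. ∎

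For $\zeta\in\mathbb T_A$ and Hermitian $M\in\mathbb C^{p\times p}$, put
$$G(\zeta)=F(\zeta I-A)^{-1},\qquad \Gamma(\zeta,M)=\operatorname{Re}\big(G(\zeta)^*MG(\zeta)\big).$$
Let $\mathcal L$ be the real span of all these matrices. For finite $Z\subset\mathbb T_A$, let $\mathcal K(Z)$ be the cone of sums $\sum_{\zeta\in Z}\Gamma(\zeta,M_\zeta)$ with $M_\zeta\succeq0$. Interiors are taken in $\mathcal L$. The next lemma is a variant of Georgiou's line decomposition that does not require stability.

**Lemma 2.** Suppose that (4) holds and $(F,A)$ is observable. Then $J$ is interior to $\mathcal K(Z)$ for some set $Z\subset\mathbb T_A$ of at most $3n+2$ nonreal points, closed under conjugation.

*Proof.* Fix a conjugation-closed set $Z_1\subset\mathbb T_A$ of $2n$ nonreal points. The function $|\chi(\zeta)|^2\Gamma(\zeta,M)$ is a trigonometric polynomial of degree at most $n-1$, so each of its values is a real combination of its values on $Z_1$. The linear map $(M_\zeta)\mapsto\sum_{Z_1}\Gamma(\zeta,M_\zeta)$ is therefore onto $\mathcal L$, hence open. Thus $J_1=\sum_{Z_1}\Gamma(\zeta,I)$ is interior to $\mathcal K(Z_1)$.

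Choose $\delta>0$ with $J_2=J-\delta J_1\succ0$. For $x\in\ker F$ we have $G(\zeta)Ax=\zeta G(\zeta)x$ and $x^\top\Delta x=0$. So the restriction of $A$ to $\ker F$ is an isometry for the inner product $J_2$. Extend it to an isometry $A_0$ of $\mathbb R^n$, which has the form $A_0=A+B_0F$. The spectral theorem gives rows $w_1,\dots,w_n$ with
$$J_2=\sum_l w_l^*w_l,\qquad w_lA_0=\zeta_lw_l,\qquad|\zeta_l|=1.$$

The row $[\,w_l\ \ w_lB_0\,]$ lies in the left kernel of $\begin{bmatrix}\zeta I-A\\-F\end{bmatrix}$ at $\zeta=\zeta_l$. By observability this matrix has rank $n$ for every $\zeta$, so its left kernel varies continuously. Consequently, when $\zeta\in\mathbb T_A$ is near $\zeta_l$, some row $\beta G(\zeta)$ is near $w_l$.

Replace each conjugate pair of eigenvalues of $A_0$, and each of $\pm1$ if it occurs, by a nearby nonreal conjugate pair in $\mathbb T_A$. This gives a set $Z_2$ of at most $n+2$ points and a matrix $J_2'\in\mathcal K(Z_2)$ as close to $J_2$ as we wish. In particular $J_2\in\mathcal L$. For a close enough choice, $J-J_2'=\delta J_1+(J_2-J_2')$ is interior to $\mathcal K(Z_1)$. Take $Z=Z_1\cup Z_2$. ∎

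**Lemma 3** (Vavilov et al., 2012). Over a finite product of commutative local rings, every square matrix of determinant one is a product of four matrices, each upper or lower triangular with ones on the diagonal.

This is a special case of their factorization over rings of stable rank one.

For a matrix polynomial $q(z)=\sum_jq_jz^j$, define
$$q\star C=\sum_jq_jCA^j.$$
This is the output matrix obtained by filtering the free response with $q$, and $(qq')\star C=q\star(q'\star C)$. Call a real $p\times p$ polynomial *oscillatory* if its leading coefficient is invertible and the roots of its determinant are simple and lie on the unit circle.

**Lemma 4.** Let $C'\in\mathbb R^{p\times n}$ with $(C',A)$ observable, and let $E\subset\mathbb C$ be finite.

(i) In class (a), there is an oscillatory $q$ of degree $8\lceil n/2\rceil$ such that $q\star C=C'$ and $\det q$ has no root in $E$.

(ii) In class (b), suppose that $\det(C'V_\lambda)$ has the same sign for all $\lambda\in\Lambda$. Then such a $q$ exists in every sufficiently large even degree. There is also a real polynomial $U$ with $U\star C=C'$ and $\det U(z)\ne0$ for $|z|\le1$.

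*Proof.* Regard $\mathbb R^{1\times n}$ as a module over $\mathcal R=\mathbb R[z]/(\chi)$, with $z$ acting as right multiplication by $A$. Observability says that the rows of $C$ generate it, as do the rows of $C'$. By the Chinese remainder theorem, $\mathcal R$ is a product of local rings, one for each real irreducible factor of $\chi$.

Work in one local factor. The corresponding summand of the module has a minimal generating list of $g$ elements, where $g$ is the geometric multiplicity. The components of $C$ and $C'$ are obtained from this list by $p\times g$ matrices that have rank $g$ over the residue field. Add columns to complete them to invertible matrices $P$ and $P'$. Then $P'P^{-1}$ carries the component of $C$ to that of $C'$. If $g<p$, rescaling the last column of $P'$ makes its determinant any unit we choose.

Combining the factors gives an invertible $U\in\mathcal R^{p\times p}$ with $U\star C=C'$. Its determinant can be prescribed in every factor with $g<p$.

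Next choose diagonal polynomial matrices $D_1,\dots,D_4$ whose diagonal entries are real and monic of degree $2\lceil n/2\rceil$. Take all roots of these $4p$ entries to be distinct nonreal points of $\mathbb T_A\setminus E$. Then $\tau=\det(D_1D_2D_3D_4)$ is a unit of $\mathcal R$ and is positive on the real line.

*Statement (i):* Choose $\det U=\tau$ and apply Lemma 3 to $U(D_1D_2D_3D_4)^{-1}$. Conjugation by an invertible diagonal matrix preserves unitriangularity. Hence $U=T_1T_2T_3T_4$, where $T_j$ is triangular with diagonal $D_j$. Represent the off-diagonal entries by polynomials of degree less than $n$. The resulting product is monic of degree $8\lceil n/2\rceil$, has determinant $\tau$, and is congruent to $U$ modulo $\chi$. It is the required $q$.

*Statement (ii):* We first make two observations about a unit $r\in\mathcal R$ that has one sign at all real eigenvalues of $A$.

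First, $r$ has a polynomial representative without zeros in the closed unit disc. Taking logarithms in each local factor gives $r=\pm\exp h$ with $h\in\mathcal R$. The representative of $\exp(h/j)$ of degree less than $n$ tends to $1$ as $j\to\infty$. For large $j$, its $j$th power with the appropriate sign will do.

Second, for every large even $m$, the unit $r$ has a representative of degree $m$ with $m$ distinct roots on the circle, avoiding any given finite set. To see this, let $\chi^\#(z)=\det(I-zA)$, which has no zeros in the closed disc. The first observation, applied to $r/\chi^\#$, gives a polynomial $a\equiv r$ that is divisible by $\chi^\#$ and has no zeros there. For large $m$, the polynomial $b(z)=z^ma(1/z)$ is divisible by $\chi$, and $b/a$ is a Blaschke product of degree $m$. Such a product equals $-1$ at exactly $m$ distinct points of the circle. So $a+b\equiv r$ has $m$ simple roots there. Now consider
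$$\phi=a+b+\varepsilon z^{m/2-n}\chi\chi^\#\equiv r,\qquad m>2n.$$
On the circle, $z^{-m/2}\phi=2\operatorname{Re}(z^{-m/2}a)+\varepsilon|\chi|^2$ is real. Its simple zeros persist for small $\varepsilon$. Since $|\chi|>0$ on the circle, they avoid the given set for all but finitely many such $\varepsilon$.

For $\lambda\in\Lambda$ we have $U(\lambda)=C'V_\lambda$. At the other real eigenvalues the determinant is free. So we can choose $U$ with $\det U$ of one sign at all real eigenvalues. Put $r=\det U/\tau$. As in (i),
$$U=\operatorname{diag}(r,1,\dots,1)\,T_1T_2T_3T_4.$$
Represent the $p$ diagonal entries successively by the second observation, in one degree $m$, avoiding $E$ and all roots already used. This gives $q$.

Finally, Lemma 3 writes $U$ as $\operatorname{diag}(\det U,1,\dots,1)$ times four unitriangular matrices. Representing $\det U$ by the first observation, and the other factors by unitriangular polynomials, proves the last claim. ∎

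We can now answer Problem 1.

**Theorem 5.** Let $(C,A)$ be observable and $\Sigma_v\succ0$.

(i) If $\Sigma_v$ is attainable at some horizon, then (C1) and (C2) hold.

(ii) In class (a), (C1) implies that $\Sigma_v$ is attainable at every even $K\ge7n+6$. Odd $K\ge7n+6$ also work if at least one of $\pm1$ is not an eigenvalue of $A$.

(iii) In class (b), (C1) and (C2) imply that $\Sigma_v$ is attainable at every sufficiently large $K$.

*Proof. Statement (i):* Let $\Sigma$ be a block Toeplitz solution of (1). Deleting its first block row and column, or its last, leaves the same matrix $\Sigma'$. Put $X=\Sigma^{-1}$, $W=X\mathcal O_K$ and $J'=\mathcal O_{K-1}^\top\Sigma'^{-1}\mathcal O_{K-1}$, with $J'=0$ if $K=1$. Index blocks from $0$ to $l=K-1$. Block inversion for the two partitions gives
$$J=A^\top J'A+W_0^\top X_{00}^{-1}W_0=J'+W_l^\top X_{ll}^{-1}W_l. \tag{5}$$
Thus (4) holds with $F_+=X_{00}^{-1/2}W_0$ and $F_-=X_{ll}^{-1/2}W_lA$.

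Suppose that $Av=\lambda v$, $v\ne0$ and $F_\pm v=0$. By (3), $|\lambda|=1$, so $w=Wv$ satisfies $w_0=w_l=0$. Deleting the first or the last block equation of $\Sigma w=\mathcal O_Kv$ gives
$$\Sigma'\operatorname{col}(w_1,\dots,w_l)=\lambda\mathcal O_{K-1}v,\qquad \Sigma'\operatorname{col}(w_0,\dots,w_{l-1})=\mathcal O_{K-1}v.$$
Hence $w_{k+1}=\lambda w_k$, so $w=0$ and $\mathcal O_Kv=0$, a contradiction. Lemma 1(i) now gives (C1).

Every matrix $(1-t)I+t\Sigma$, $0\le t\le1$, is positive definite and block Toeplitz. By (5) and Lemma 1(ii), the corresponding determinant in (C2) never vanishes along this segment. At $t=0$ it equals $\big(\sum_{k<K}(\lambda\mu)^k\big)^p>0$. This proves (C2).

*Statements (ii) and (iii):* Take $F$ from Lemma 1(iii) and $Z$ from Lemma 2. Let $\theta$ be a real monic polynomial whose roots are simple, lie in $\mathbb T_A$, and include $Z$. Its degree $d$ can be any even integer at least $|Z|$. It can also be any larger odd integer if $1$ or $-1$ lies in $\mathbb T_A$.

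Put $C'=F\theta(A)^{-1}$, so that $(C',A)$ is observable. In class (b), the numbers
$$\det(C'V_\lambda)=\theta(\lambda)^{-p}\det(FV_\lambda),\qquad\lambda\in\Lambda,$$
have one sign, by (C2), Lemma 1(ii), and the absence of roots of $\theta$ in $(-1,1)$. Lemma 4 therefore gives an oscillatory $\hat q$ with $\hat q\star C=C'$, whose determinant has no root in common with $\theta\chi$. Set
$$q=\theta\hat q,\qquad K=\deg q,\qquad\text{so that}\quad q\star C=F.$$
In class (a), $K=d+8\lceil n/2\rceil$ takes all the values claimed in (ii). In class (b), fixing one $\theta$ of each parity and increasing $\deg\hat q$ gives all large $K$.

Identify rows $\psi\in\mathbb C^{1\times pK}$ with row polynomials $\psi(z)=\sum_{k<K}\psi_kz^k$. Then $\psi\mathcal O_K=\psi\star C$. Let $S$ be the real block companion matrix defined by
$$(\psi S)(z)=z\psi(z)-\psi_{K-1}q_K^{-1}q(z).$$
Call $(\zeta,\beta)$ a *null pair* if $\beta$ is a nonzero row with $\beta q(\zeta)=0$. For such a pair, $\psi(z)=\beta q(z)/(z-\zeta)$ satisfies
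$$\psi S=\zeta\psi,\qquad \psi\mathcal O_K=-\beta G(\zeta). \tag{6}$$
Each root of $\theta$ supplies $p$ independent rows $\psi$, and each root of $\det\hat q$ supplies one. These $pd+p(K-d)=pK$ left eigenvectors of $S$ form a basis.

Let $J_0\in\mathcal L$ be the sum of $\Gamma(\zeta,\beta^*\beta)$ over the null pairs of this basis. By Lemma 2, $J-\varepsilon J_0\in\mathcal K(Z)$ for some $\varepsilon>0$. Split the matrices $M_\zeta$ in this representation into rank-one terms $\beta^*\beta$. Each term gives a null pair, because $q$ vanishes on $Z$. Together with the basis scaled by $\sqrt\varepsilon$, we obtain null pairs $(\zeta_j,\beta_j)$ whose rows $\psi^{(j)}$ span $\mathbb C^{1\times pK}$ and which satisfy
$$\sum_j\Gamma(\zeta_j,\beta_j^*\beta_j)=J.$$

Define $X=\operatorname{Re}\sum_j\psi^{(j)*}\psi^{(j)}\succ0$. By (6) and $|\zeta_j|=1$,
$$\mathcal O_K^\top X\mathcal O_K=J,\qquad S^\top XS=X.$$
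So $\Sigma=X^{-1}$ solves (1) and satisfies $S\Sigma S^\top=\Sigma$. The first $K-1$ block rows of $S$ are $[\,0\ \ I\,]$. The last identity therefore gives $\Sigma_{i+1,j+1}=\Sigma_{ij}$, and $\Sigma$ is block Toeplitz. ∎

The theorem also shows how to recover full design freedom. One can release extra channels that carry only noise, correlated with the noise on the true outputs. One can also allow the covariance to have period $s$, meaning $\Sigma_{i+s,j+s}=\Sigma_{ij}$.

**Corollary 6.** Let $A$ be Schur stable. With $\ell\ge0$ noise-only channels and noise of period $s\ge1$, every $\Sigma_v\succ0$ can be realized at some horizon if and only if $s(p+\ell)\ge n$.

*Proof.* Append $\ell$ zero rows to $C$. Grouping $s$ samples at a time turns the problem into the stationary one for the observable pair $(\mathcal O_s,A^s)$, which has $s(p+\ell)$ outputs. If this number is at least $n$, then (C1) holds because $\kappa\le n$, and (C2) holds because $|\Lambda|\le1$. Theorem 5(iii) applies.

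If $s(p+\ell)<n$, any admissible horizon exceeds $s$. Deleting $s$ blocks instead of one in (5) gives
$$n_+\big(J-(A^s)^\top JA^s\big)\le s(p+\ell).$$
The positive definite solution of $J-(A^s)^\top JA^s=I$ violates this bound. ∎

## 4. Optimal design for an unlimited horizon

The noise in Theorem 5 is tuned to the length of the record. We now fix one stationary Gaussian process, with positive definite covariance on every finite window, and let the adversary listen indefinitely. Write $J_K$ for $\mathcal O_K^\top\Sigma^{-1}\mathcal O_K$ at horizon $K$. By (5), $J_K^{-1}$ decreases to a limit $P_\infty$.

**Theorem 7.** Let $A$ be Schur stable, $(C,A)$ observable and $\Sigma_v\succ0$.

(i) Some such process has $P_\infty=\Sigma_v$ if and only if $\Delta\succeq0$, $\operatorname{rank}\Delta\le p$, and (C2) holds.

(ii) Among the processes with $P_\infty\succeq\Sigma_v$, the infimum of the power $\mathbb E\|\eta(k)\|^2$ equals
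$$\inf\{\operatorname{tr}(CPC^\top):\ P\succeq\Sigma_v,\ \ APA^\top\preceq P\}. \tag{7}$$

*Proof. Statement (i):* By (5), $J_K-A^\top J_{K-1}A$ is positive semidefinite of rank at most $p$. If $J_K\to J$, the same is true of $\Delta$. The determinants in (C2) are limits of positive numbers and are nonzero by Lemma 1(ii).

Conversely, write $\Delta=F^\top F$ with $F\in\mathbb R^{p\times n}$. The pair $(F,A)$ is observable by (3). Lemmas 1(ii) and 4(ii) give a polynomial $U$, of degree $d$ say, with $U\star C=F$ and no zero of $\det U$ in the closed disc. Expand $U(z)^{-1}=\sum_{j\ge0}H_jz^j$ and put
$$\eta(k)=\sum_{j\ge0}H_je(k+j),$$
where $e$ is standard white Gaussian noise. This process is stationary, its windows are nondegenerate because $H_0$ is invertible, and $\sum_jU_j\eta(k+j)=e(k)$.

For $K>d$, filtering with $U$ transforms the record invertibly into $FA^kx_0+e(k)$, $0\le k<K-d$, together with its last $d$ samples. The noise in those samples is independent of these $e(k)$. Hence
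$$J_K=\sum_{k<K-d}(A^k)^\top\Delta A^k+(A^{K-d})^\top J_dA^{K-d}\longrightarrow J.$$

*Statement (ii):* If $P_\infty\succeq\Sigma_v$, then (i) and the equality of inertias in Section 2 show that $P_\infty$ is feasible in (7). Moreover $\Sigma\succeq\mathcal O_KJ_K^{-1}\mathcal O_K^\top$, because $\Sigma^{-1/2}\mathcal O_KJ_K^{-1}\mathcal O_K^\top\Sigma^{-1/2}$ is an orthogonal projection. The first diagonal block gives $\operatorname{Cov}\eta(0)\succeq CP_\infty C^\top$.

Conversely, let $P$ be feasible and define
$$\xi(k+1)=A\xi(k)+w(k),\qquad\eta(k)=C\xi(k)+\sqrt\varepsilon\,e(k). \tag{8}$$
Here $\xi(0)$, the $w(k)$ and the $e(k)$ are independent centred Gaussians with covariances $P$, $P-APA^\top$ and $I$. The process $\eta$ is stationary, has power $\operatorname{tr}(CPC^\top)+p\varepsilon$, and satisfies $\Sigma\succeq\mathcal O_KP\mathcal O_K^\top$. Multiplying by $J_K^{-1}\mathcal O_K^\top\Sigma^{-1}$ and its transpose gives $J_K^{-1}\succeq P$ at every horizon. Let $\varepsilon\to0$. ∎

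Program (7) is an invariant-ellipsoid problem of the kind in Boyd et al. (1994), and its size does not depend on the horizon. Mechanism (8) is a stationary counterpart of the fictitious initial state used by Farokhi and Sandberg (2019).

**Remark 8 (Systems outside the two classes).** Let $A=\operatorname{diag}(2,\tfrac12)$ and $C=[\,1\ \ 1\,]$. Every target satisfies (C1), since $\Delta_{11}<0<\Delta_{22}$, and (C2) is trivial. However, the first column of $\mathcal O_K$ is $2^{K-1}$ times the second column reversed, and symmetric Toeplitz matrices commute with reversal. Every attainable target thus has $J_{11}=4^{K-1}J_{22}$. The hypotheses of Theorem 5(ii) and (iii) cannot simply be dropped.

## 5. Comparison and case study

### 5.1 One sensor

Let $A=\operatorname{diag}(0.9,0.5)$ and $C=[\,1\ \ 1\,]$. Describe $\Sigma_v$ by standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$. Condition (C1) reads $\det\Delta\le0$, that is, $\rho^2\ge57/121$. Condition (C2) reads $\rho<0$. The target is therefore attainable at some horizon exactly when
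$$\rho\le-\sqrt{57}/11\approx-0.686.$$
On an unlimited horizon, equality is required. White noise would also fix $\sigma_1/\sigma_2$, whereas stationary noise leaves both deviations free. No stationary noise gives an axis-aligned ellipse.

The necessary horizon grows without bound with $\sigma_1/\sigma_2$. Predicting each noise sample from the later ones writes $\Sigma^{-1}=\sum_k\psi_k^\top\psi_k$. Since prediction-error filters are minimum phase (Whittle, 1963), each row has the polynomial form $c_kz^k\prod_j(1-\alpha_{kj}z)$, with $|\alpha_{kj}|<1$ and degree less than $K$. For $|\alpha|\le1$ we have $|1-0.5\alpha|\le5|1-0.9\alpha|$. Therefore
$$\frac{\sigma_1^2}{\sigma_2^2}=\frac{J_{22}}{J_{11}}=\frac{\sum_k\psi_k(0.5)^2}{\sum_k\psi_k(0.9)^2}\le25^{K-1}.$$
Thus Theorem 5(iii) admits no horizon bound independent of the target.

### 5.2 Four thermal zones

Hosseinalizadeh and Monshizadeh (2023) prescribe $\Sigma_v=\operatorname{diag}(16,16,100,100)$ for a building with sensors in zones 1 and 4. We use their nominal parameters on a floor plan of our own choosing, the ring 1–2–3–4–1. Then $A=I-0.18L$, where $L$ is the Laplacian of the ring. The system is observable and has eigenvalues $1,\ 0.64,\ 0.64,\ 0.28$.

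The reflection $1\leftrightarrow2$, $3\leftrightarrow4$ splits $\Sigma_v-A\Sigma_vA^\top$ into the blocks
$$\begin{bmatrix}2.0016&-17.1216\\-17.1216&32.2416\end{bmatrix},\qquad\begin{bmatrix}9.3744&-9.6048\\-9.6048&78.3216\end{bmatrix}.$$
The first is indefinite and the second is positive definite, so $\kappa(\Sigma_v)=3$. No stationary noise on two sensors realizes this target, whatever their placement and the horizon.

Now add one channel that carries only noise. Then $p=3$, the system belongs to class (a), and Theorem 5(ii) realizes the target exactly at every $K\ge34$.

## 6. Conclusion

We have characterized the confusion sets that stationary Gaussian output noise can produce for observable systems whose geometric multiplicities are less than $p$, and for all observable Schur stable systems. In the first class the only restriction is that $\kappa(\Sigma_v)$ must not exceed the number of released channels. In the second a sign condition is added, and an unlimited horizon further forces the ellipsoid to be invariant under the dynamics. The case left open is that of systems which are not Schur stable and have an eigenvalue of geometric multiplicity $p$.
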